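\documentclass[journal,draftcls,onecolumn,12pt]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem*{remark*}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\Poi}{\mathrm{Poi}}

\begin{document}
\title{A Phase Transition in the High-Intensity Secrecy Capacity of the Discrete-Time Poisson Wiretap Channel}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The secrecy capacity of the degraded discrete-time Poisson wiretap channel is known to stay bounded as the intensity constraints grow. We ask what its limit is and whether more power keeps helping, without assuming degradedness. Let $\alpha_B>\alpha_E$ be the gains of the legitimate receiver and the eavesdropper, $\lambda_B,\lambda_E$ their dark currents, and $\Delta$ the pulse duration. We prove that there is a phase transition in the parameter $b=\Delta(\alpha_B\lambda_E-\alpha_E\lambda_B)/(\alpha_B-\alpha_E)$, at a threshold $b_c\in(0,\frac16]$. The threshold is exactly one sixth of a photon whenever $\lambda_B\Delta\ge\alpha_B/\alpha_E$. Below the threshold, the secrecy capacity tends to $\frac12\log(\alpha_B/\alpha_E)$ nats per pulse and never reaches it. In this phase we also find the exact second-order term under a peak constraint, an average constraint, or both in fixed ratio. Above the threshold, the limit is strictly larger and is \emph{reached at a finite average intensity}, so further average power is useless. When $\lambda_B\Delta\ge\alpha_B/\alpha_E$ the transition has infinite order: as $b\downarrow\frac16$, both the excess secrecy capacity and the reciprocal of the saturation intensity are within constant factors of $\exp(-2\pi/\sqrt{b-1/6})$. For degraded channels we obtain the limiting rate-equivocation boundary, which shows a tradeoff exactly when $b>b_c$. When $\alpha_B\le\alpha_E$, the secrecy capacity always saturates at a finite average intensity.
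\end{abstract}

\section{Introduction}
This section recalls the setting, reviews what is known, and lists the new results.

\subsection{Background}
A direct-detection optical link with pulses of fixed duration is described by the discrete-time Poisson channel~\cite{Shamai,LM}. If a second photon counter collects part of the light, the link becomes a wiretap channel~\cite{Wyner,CK}, called the discrete-time Poisson wiretap channel (DT--PWC).

Raising the intensity helps both receivers. On the Gaussian wiretap channel the net effect is simple: a positive secrecy capacity increases strictly with power, towards half the logarithm of the noise ratio. On the Poisson channel a stronger signal also carries more shot noise, which hides any advantage that the legitimate receiver has in dark current. It is therefore not clear that the transmitter should use all the power available.

\subsection{Summary of Prior Work}
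In continuous time, Laourine and Wagner~\cite{LW} found the secrecy capacity of the degraded Poisson wiretap channel, and Shende and Wagner~\cite{SW} treated the more capable case. In discrete time and without secrecy, Lapidoth and Moser~\cite{LM} determined the high-intensity capacity; see~\cite{Recent} for recent refinements under a peak constraint.

The closest work is that of Soltani and Rezki~\cite{SR} on the degraded DT--PWC. They studied the optimal inputs and the low-intensity regime. They also showed that, under any intensity constraints, the secrecy capacity in nats per pulse is at most
\begin{equation}\label{eq:SR}
\log\frac{\alpha_B}{\alpha_E}+\frac{\lambda_D^2\Delta/2+\lambda_D}{\lambda_B},\qquad \lambda_D=\frac{\alpha_B}{\alpha_E}\lambda_E-\lambda_B .
\end{equation}
A finite high-intensity limit therefore exists. Its value, and the way it is approached, were left open.

Without dark currents, the problem is one of predicting a Poisson count under Kullback--Leibler loss. Li~\cite{Li} placed the corresponding minimax risk between $0.5$ and $0.52$ times $\log(\alpha_B/\alpha_E)$. Braess and Sauer~\cite{BS} attained the constant $\frac12$ in binomial estimation by altering an add-constant rule at the counts $0$ and $1$. The first-order limit for proportional dark currents ($b=0$) can be deduced from these two works, and we use a variant of the Braess--Sauer rule. Aslan~\cite{Aslan} found the exponents $\pm1/\sqrt6$ in the pointwise risk expansion for Poisson prediction. Second-order minimax risks under quadratic-type losses were linked to Dirichlet eigenvalues by Bickel~\cite{Bickel} and, for Poisson means, by Johnstone and MacGibbon~\cite{JM}.

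We also borrow the derivative formula for Poisson mutual information~\cite{GSV}, the idea of writing a Bayes risk as an energy~\cite{Brown}, and the idea of localization for Schr\"odinger operators~\cite{CFKS}. The type of singularity in Theorem~\ref{th:crit} is familiar from the inverse-square potential in quantum mechanics~\cite{KLSS}.

\subsection{Contributions}
Our main result is that the DT--PWC with $\alpha_B>\alpha_E$ has two high-intensity phases, summarized in Table~\ref{tab}. In one, good inputs grow with the power budget. In the other, the secrecy capacity is constant beyond a finite average intensity. The phases meet at a threshold $b_c\in(0,\frac16]$ of the parameter $b$. When $\lambda_B\Delta\ge\alpha_B/\alpha_E$, we show that $b_c=\frac16$ and find the critical behavior up to constant factors. To our knowledge, neither the transition nor the saturation has been established before. The results include the non-degraded channels $b<0$.

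\begin{table}[t]
\caption{The Two Phases for $\alpha_B>\alpha_E$, with $C_0=\frac12\log(\alpha_B/\alpha_E)$.}\label{tab}
\centering
\begin{tabular}{l|c|c}
 & $b<b_c$ & $b>b_c$\\\hline
High-intensity limit & Equal to $C_0$ & Larger than $C_0$\\
Distance to the limit at average intensity $\cE$ & Of order $1/\cE$ & Zero for large $\cE$\\
Limiting rate-equivocation tradeoff (for $b\ge0$) & None & Linear
\end{tabular}
\end{table}

The proofs rest on an exact identity that writes $I(X;Y)-I(X;Z)$ as $\frac12\log(\alpha_B/\alpha_E)$ minus an energy. At large mean counts $\theta$, the potential in this energy is close to $(\frac16-b)/(2\theta)$. The sign change of this coefficient explains the value $\frac16$.

\subsection{Paper Organization}
Section~\ref{sec:model} sets up the model. Section~\ref{sec:main} states the results and Section~\ref{sec:proof} proves them. Section~\ref{sec:num} evaluates two examples and Section~\ref{sec:conc} concludes. Three computations are placed in the appendices.

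\section{The Discrete-Time Poisson Wiretap Channel}\label{sec:model}
\subsection{Channel Model}
Given an intensity $X\ge0$, the legitimate receiver and the eavesdropper observe
\[
Y\sim\Poi\big((\alpha_BX+\lambda_B)\Delta\big),\qquad Z\sim\Poi\big((\alpha_EX+\lambda_E)\Delta\big),
\]
where $\alpha_B,\alpha_E,\Delta>0$ and $\lambda_B,\lambda_E\ge0$. The constraints are $X\le\cA$ and $\E X\le\cE$. One of $\cA,\cE$ may be infinite. Logarithms are natural and rates are per pulse; dividing by $\Delta$ gives the units of~\cite{SR}. We write
\[
\theta=(\alpha_BX+\lambda_B)\Delta,\qquad \beta_B=\lambda_B\Delta,\qquad\beta_E=\lambda_E\Delta,\qquad\eta=\alpha_E/\alpha_B .
\]
When $\alpha_B>\alpha_E$, we define
\begin{equation}\label{eq:b}
b=\frac{\beta_E-\eta\beta_B}{1-\eta}=\Delta\,\frac{\alpha_B\lambda_E-\alpha_E\lambda_B}{\alpha_B-\alpha_E}.
\end{equation}
The conditional mean of $Z$ is then $\eta\theta+(1-\eta)b$, and the degradedness condition of~\cite{SR} reads $b\ge0$. If the two detectors have the same intrinsic dark count per pulse, and also collect ambient light in proportion to their gains, then $b$ is that intrinsic dark count.

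\subsection{The Secrecy Capacity and Its Limit}
An \emph{input} is a law of $(U,V,X)$ with $\E X<\infty$ and $(U,V)\to X\to(Y,Z)$. We put
\[
S=I(V;Y|U)-I(V;Z|U),\qquad F=I(X;Y)-I(X;Z),
\]
and let $C_S(\cA,\cE)$ be the supremum of $S$ over inputs that meet the constraints. This is the single-letter secrecy capacity under a cost constraint~\cite{CK,Cost}, and we take it as the definition. For a degraded channel $S\le F$, so $C_S$ is the supremum of $F$, as in~\cite{SR}.

Let $C_\infty$ be the supremum of $S$ over all inputs. We show in Section~\ref{sec:prelim} that it is finite and is the limit of $C_S(\cA,\cE)$ as $\cA,\cE\to\infty$. Finally, set
\[
C_0=\max\Big\{0,\frac12\log\frac{\alpha_B}{\alpha_E}\Big\},\qquad
\cE^*=\inf\{\cE:\ C_S(\infty,\cE)=C_\infty\},
\]
with $\inf\emptyset=\infty$. We call $\cE^*$ the \emph{saturation intensity}.

\section{Main Results}\label{sec:main}
All statements in this section are proved in Section~\ref{sec:proof}.

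\subsection{The Phase Transition}
\begin{theorem}\label{th:phase}
Fix $\alpha_B>\alpha_E$, $\lambda_B$ and $\Delta$, and let $b$ vary through $\lambda_E$. There is a threshold $b_c\in(0,\frac16]$ with the following properties.
\begin{enumerate}
\item If $b\le b_c$, then $C_\infty=\frac12\log(\alpha_B/\alpha_E)$. If $b<b_c$, then also $\cE^*=\infty$.
\item If $b>b_c$, then $C_\infty>\frac12\log(\alpha_B/\alpha_E)$ and $\cE^*<\infty$.
\item If
\begin{equation}\label{eq:H}
\lambda_B\Delta\ge\alpha_B/\alpha_E,
\end{equation}
then $b_c=\frac16$, and $\cE^*=\infty$ at $b=\frac16$ as well.
\end{enumerate}
\end{theorem}
Under~\eqref{eq:H}, the secrecy capacity thus saturates if and only if $b>\frac16$. Without~\eqref{eq:H}, it still saturates whenever $b>\frac16$, and never when $b\le0$. Some hypothesis is needed in part 3), as a remark after the proof shows.

Saturation comes from the following bound, which needs no ordering of the gains or of the dark currents.
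\begin{theorem}\label{th:sat}
For every DT--PWC with $C_\infty>C_0$,
\[
\cE^*\le\frac{K}{C_\infty-C_0},
\]
where $K$ is bounded on compact sets of channel parameters. In particular, $\cE^*<\infty$ whenever $\alpha_B\le\alpha_E$.
\end{theorem}

We have no closed form for $C_\infty$ above the threshold. The next bound is exact at $b=0$ and in the limit of long pulses.
\begin{proposition}\label{pr:fisher}
If $\alpha_B>\alpha_E$, $\lambda_B>0$ and $b\ge0$, then
\[
C_\infty\le\frac12\log\frac{\alpha_B^2\lambda_E}{\alpha_E^2\lambda_B}.
\]
Moreover, $C_\infty$ tends to this bound as $\Delta\to\infty$ with the other parameters fixed.
\end{proposition}

\subsection{Behavior Just Above the Threshold}
\begin{theorem}\label{th:crit}
Fix $\alpha_B>\alpha_E$, $\lambda_B$ and $\Delta$ satisfying~\eqref{eq:H}. There are $c,K>0$ such that, for $b=\frac16+\omega^2$ and all sufficiently small $\omega>0$,
\[
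c\,e^{-2\pi/\omega}\le C_\infty-C_0\le K e^{-2\pi/\omega},\qquad
c\,e^{2\pi/\omega}\le\cE^*\le Ke^{2\pi/\omega}.
\]
\end{theorem}
Hence $C_\infty$ is not an analytic function of $\lambda_E$ at the threshold, although it leaves $C_0$ more slowly than any power of $b-\frac16$.

\subsection{Second-Order Asymptotics Below the Threshold}
For $b\le\frac16$, let $\nu=\sqrt{1/6-b}$. Given a law $P$ on $[0,\infty)$, let $\tilde P$ be the rotation-invariant law on $\mathbb R^2$ under which $|z|^2$ has law $P$. If $\tilde P$ has a density $\tilde\varphi^2$ with $\tilde\varphi\in H^1(\mathbb R^2)$, define
\[
\cI_\nu(P)=\int|\nabla\tilde\varphi|^2\,dz+\nu^2\int\frac{dP(x)}{x}.
\]
Otherwise put $\cI_\nu(P)=\infty$. We use the convention $0\cdot\infty=0$. If $P$ has density $\varphi^2$ with $\varphi\in C_c^\infty(0,\infty)$, then $\cI_\nu(P)=\int(4x\varphi'^2+\nu^2\varphi^2/x)\,dx$. Let $\Lambda_\nu(\bar A,\bar E)$ be the infimum of $\cI_\nu$ over laws on $[0,\bar A]$ with mean at most $\bar E$.

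\begin{theorem}\label{th:second}
Let $\alpha_B>\alpha_E$. Suppose that $b<b_c$, or that $b=\frac16$ and~\eqref{eq:H} holds. Fix $\bar A,\bar E\in(0,\infty]$, not both infinite. As $s\to\infty$,
\[
C_S(s\bar A,s\bar E)=\frac12\log\frac{\alpha_B}{\alpha_E}-\Big(\frac1{\alpha_E}-\frac1{\alpha_B}\Big)\frac{\Lambda_\nu(\bar A,\bar E)}{2\Delta s}+o(1/s).
\]
For feasible inputs with $S=C_S-o(1/s)$, every limit law of $X/s$ attains $\Lambda_\nu(\bar A,\bar E)$. In particular:
\begin{enumerate}
\item With only a peak constraint, $\Lambda_\nu(1,\infty)=j_\nu^2$, where $j_\nu$ is the first positive zero of the Bessel function $J_\nu$. The limit law of $X/\cA$ has density $J_\nu(j_\nu\sqrt x)^2/J_{\nu+1}(j_\nu)^2$ on $[0,1]$.
\item With only an average constraint, $\Lambda_\nu(\infty,1)=(1+\nu)^2$. The limit law of $X/\cE$ is the gamma law with shape $1+\nu$ and mean $1$.
\end{enumerate}
\end{theorem}
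The dark currents therefore affect the limiting shape of the input, even though they become negligible compared with the signal.

\subsection{The Rate-Equivocation Region at High Intensity}
Let $C_B(s)$ be the capacity of the legitimate channel under the constraints $(s\bar A,s\bar E)$. For $0<\zeta<1$, let $R_e(\zeta,s)$ be the supremum of $F$ over feasible inputs with $I(X;Y)\ge\zeta C_B(s)$. For a degraded channel and large $s$, this is the largest equivocation at rate $\zeta C_B(s)$~\cite{Wyner,SR}.
\begin{theorem}\label{th:region}
Let $\alpha_B>\alpha_E$ and $b\ge0$, and let $\bar A,\bar E$ be as in Theorem~\ref{th:second}. For $0<\zeta<1$,
\[
\lim_{s\to\infty}R_e(\zeta,s)=\zeta C_0+(1-\zeta)C_\infty .
\]
\end{theorem}
On this scale, the tradeoff observed numerically in~\cite{SR} survives at high intensity exactly when $b>b_c$.

\section{Proof of the Main Results}\label{sec:proof}
We first collect the tools and then prove the results in the order stated. The positive constants $c,K$ may change from line to line. They never depend on the input.

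\subsection{Preliminaries}\label{sec:prelim}
Write $\E_\theta$ for expectation over $Y\sim\Poi(\theta)$, and $P_\theta(y)$ for the Poisson probabilities. We often use $\theta\,\E_\theta g(Y)=\E_\theta[Yg(Y-1)]$. Let $h(\theta)$ be the entropy of $\Poi(\theta)$. Then $h'(\theta)=\E_\theta\log\frac{Y+1}\theta$, and $h(\theta)=\frac12\log(2\pi e\theta)+O(1/\theta)$ as $\theta\to\infty$. Define the potential
\[
\Phi_b(\theta)=(\theta-b)h'(\theta)+be^{-\theta}-\tfrac12 .
\]
\begin{lemma}\label{le:phi}
As $\theta\to\infty$, $h'(\theta)=\frac1{2\theta}+\frac1{12\theta^2}+O(\theta^{-3})$. Hence $\Phi_b(\theta)=\frac{1/6-b}{2\theta}+O(\theta^{-2})$, uniformly for bounded $b$. Moreover, $\Phi_{1/6}(\theta)\ge c\,\theta^{-2}$ for all $\theta\ge1$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:phi}.
\end{proof}

\subsubsection{Splitting an input}
Let $Q\in\{0,1\}$ be drawn from $\theta$, conditionally independently of all other variables. Put $w=\Pr[Q=1]$. Conditioning on $Q=q$ gives a new input, whose secrecy rate we call $S_q$.
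\begin{lemma}\label{le:split}
For arbitrary channel parameters and every input,
\begin{align}
S&\le(1-w)S_0+wS_1+I(Q;\theta|Y)+I(Q;\theta|Z),\label{eq:split}\\
S&\le C_0+K\,\E(1+\theta)^{-1}.\label{eq:crude}
\end{align}
If $\Pr[Q=1|\theta]=1-e^{-\theta/M}$ with $M>0$, then
\begin{equation}\label{eq:tilt}
S\le(1-w)S_0+wC_0+K/M .
\end{equation}
Here $K$ is independent of $M$ and bounded on compact sets of channel parameters.
\end{lemma}
\begin{proof}
By the chain rule, $S-(1-w)S_0-wS_1$ equals
\[
[H(Q|Z,U)-H(Q|Y,U)]+[H(Q|Y,U,V)-H(Q|Z,U,V)].
\]
The subtracted entropies are at least $H(Q|\theta)$. The other two are at most $H(Q|Z)$ and $H(Q|Y)$. This proves~\eqref{eq:split}.

Let $\eta'=\min(\eta,1)$ and $Z'\sim\Poi(\eta'\theta+\beta_E)$. This output can be produced from either $Y$ or $Z$ by thinning and adding Poisson noise. Thus $S\le I(\theta;Y)-I(\theta;Z')$. As in~\cite[App.~H]{SR}, the negative binomial series gives $\sum_y\Pr[Z'=z|Y=y]\le1/\eta'$. Jensen's inequality then yields $\E\log[\eta'p_{Z'}(Z')/p_Y(Y)]\le0$, that is, $H(Y)-H(Z')\le-\log\eta'$. Also,
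\[
h(\eta'\theta+\beta_E)-h(\theta)\le\tfrac12\log\eta'+K/(1+\theta).
\]
Adding the two bounds gives~\eqref{eq:crude}.

Put $\hat\theta=(Z+1)/\eta$ and $d=\beta_E-\eta\beta_B$. For $Z\sim\Poi(m)$ we have $\E\frac{(Z+1-m)^2}{Z+1}=1-me^{-m}\le1$. Hence, for any constant $a$,
\begin{equation}\label{eq:est}
\E\Big[\frac{(\theta+a-\hat\theta)^2}{\hat\theta}\,\Big|\,\theta\Big]\le\frac{2+2(d-\eta a)^2}{\eta}.
\end{equation}
The same holds for $Y$, with $\eta=1$ and $d=0$. In~\eqref{eq:tilt}, $Q$ indicates whether a $\Poi(\theta/M)$ variable is positive. By data processing,
\[
I(Q;\theta|Z)\le\E\, D\big(\Poi(\theta/M)\,\|\,\Poi(\hat\theta/M)\big)\le\frac1M\E\frac{(\theta-\hat\theta)^2}{\hat\theta}\le\frac KM,
\]
and likewise for $Y$. Finally, \eqref{eq:crude} and $1-e^{-\theta/M}\le\theta/M$ give $wS_1\le wC_0+K/M$. Substituting in~\eqref{eq:split} proves~\eqref{eq:tilt}.
\end{proof}

By~\eqref{eq:crude}, $C_\infty<\infty$. Take $Q=\mathbf 1\{X>A\}$ in~\eqref{eq:split}, where both information terms are at most $H(Q)$. It follows that conditioning on $X\le A$ loses an arbitrarily small rate when $A$ is large. This conditioning does not increase the mean. Therefore $C_S(\cA,\cE)\to C_\infty$ as $\cA,\cE\to\infty$, and \emph{it suffices from now on to consider bounded $X$}.

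\subsubsection{A path from the receiver to the eavesdropper}
Except in Section~\ref{sec:sat}, we now assume $\alpha_B>\alpha_E$. Put
\[
T=\log\frac1\eta=2C_0,\qquad\kappa=\int_0^Te^t\,dt=\frac1\eta-1,\qquad\theta_t=b+e^{-t}(\theta-b),
\]
and let $Y_t\sim\Poi(\theta_t)$. Then $Y_0$ and $Y_T$ have the conditional laws of $Y$ and $Z$. Thus $F=\int_0^T\rho_t\,dt$, where $\rho_t=-\frac d{dt}I(\theta;Y_t)$. Let $p_t$ be the law of $Y_t$. For a positive sequence $p$, write $r_y=p(y+1)/p(y)$ and define
\[
\cK_b(p)=\sum_{y\ge0}p(y)\big[(y+1)(r_y\log r_y-r_y+1)+b(r_y-1-\log r_y)\big].
\]
All terms are nonnegative when $b\ge0$. For an estimator $\delta$ with positive values, define the loss and the risk
\[
\ell_b(\theta,m)=\int_m^\theta(\theta-u)\frac{(u+b)_+}{u^2}\,du,\qquad R_b(\theta;\delta)=\E_\theta\,\ell_b(\theta,\delta(Y)).
\]
For $b\ge0$ the loss is
\begin{equation}\label{eq:loss}
\ell_b(\theta,m)=\theta\log\frac\theta m-\theta+m+b\Big(\frac\theta m-1-\log\frac\theta m\Big).
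\end{equation}

\begin{lemma}\label{le:flow}
For every real $b$, every bounded input with $\theta_t\not\equiv0$, and $0<t<T$,
\begin{equation}\label{eq:energy}
\rho_t=\tfrac12-\E\,\Phi_b(\theta_t)-\cK_b(p_t).
\end{equation}
For every bounded input and any measurable family of estimators $\delta_t$,
\begin{equation}\label{eq:conv}
S\le\int_0^T\E\, R_b(\theta_t;\delta_t)\,dt .
\end{equation}
\end{lemma}
\begin{proof}
The mutual informations are continuous on $[0,T]$. For $0<t<T$, $\theta_t$ lies in a compact subset of $(0,\infty)$, unless $\beta_B=\beta_E=0$, in which case $\theta_t=e^{-t}\theta$. In both cases the series below may be differentiated term by term.

Let $m(y)=\E[\theta_t|Y_t=y]=(y+1)r_y$ and $j(y)=(m(y)-b)p_t(y)$, with $j(-1)=0$. Then $\partial_tp_t(y)=j(y)-j(y-1)$. Since $I(\theta;Y_t)=H(Y_t)-\E h(\theta_t)$, summation by parts gives
\begin{equation}\label{eq:rho}
\rho_t=-\E[(\theta_t-b)h'(\theta_t)]-\sum_yj(y)\log r_y .
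\end{equation}
Now use $\sum_y(y+1)p_t(y)(r_y-1)=-1$ and $\sum_yp_t(y)(r_y-1)=-\E e^{-\theta_t}$. This turns~\eqref{eq:rho} into~\eqref{eq:energy}.

With $f(u)=(u-b)\log u$, \eqref{eq:rho} also reads $\rho_t=\E f(\theta_t)-\E f(m(Y_t))$, which is the formula of~\cite{GSV}. Apply it conditionally on $U$ and on $(U,V)$, and subtract. This gives
\[
-\frac d{dt}I(V;Y_t|U)=\E f(m_2)-\E f(m_1),\qquad m_1=\E[\theta_t|Y_t,U],\quad m_2=\E[\theta_t|Y_t,U,V].
\]
Choose $g$ with $g''(u)=(f''(u))_+=(u+b)_+/u^2$. Both $g$ and $g-f$ are convex, so Jensen's inequality gives
\[
\E f(m_2)-\E f(m_1)\le\E g(m_2)-\E g(m_1)\le\E g(\theta_t)-\E g(m(Y_t))=\E\,\ell_b(\theta_t,m(Y_t)).
\]
The loss $\ell_b$ is the Bregman divergence of $g$, so the conditional mean minimizes its expectation. Replace $m$ by $\delta_t$ and integrate over $t$ to obtain~\eqref{eq:conv}.
\end{proof}

We use two estimators. The first is $\delta^\circ(y)=y+1$. By~\eqref{eq:loss} and $\E_\theta\frac{\theta}{Y+1}=1-e^{-\theta}$,
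\begin{equation}\label{eq:flat}
R_b(\theta;\delta^\circ)=\tfrac12-\Phi_b(\theta)\qquad(b\ge0).
\end{equation}
The second, modeled on~\cite{BS}, is $\delta^*(0)=0.49$, $\delta^*(1)=2$, and $\delta^*(y)=y+\frac23$ for $y\ge2$.
\begin{lemma}\label{le:bs}
For $b\le0$ and $\theta\ge0$, we have $R_b(\theta;\delta^*)\le\frac12-\frac1{200(1+\theta)}$. Moreover,
\[
\liminf_{\theta\to\infty}\theta\big[\tfrac12-R_b(\theta;\delta^*)\big]\ge\tfrac12\big(\nu^2-\tfrac19\big).
\]
\end{lemma}
\begin{proof}
See Appendix~\ref{app:bs}.
\end{proof}

\subsubsection{Achievable rates}
\begin{lemma}\label{le:ach}
Let $\theta$ have density $\varphi^2$, where $\varphi$ is Lipschitz with compact support in $(\beta_B,\infty)$. Then
\begin{equation}\label{eq:ach0}
F\ge C_0-\int_0^T\!\!\int\big[\Phi_b(\theta_t)\varphi^2+e^{2t}(2\theta_t+4b_+)\varphi'^2\big]\,d\theta\,dt .
\end{equation}
There are $M_0\ge1+\beta_B$ and $K$, uniform for bounded $b$, such that if $\varphi$ is supported in $[M_0,\infty)$, then
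\begin{equation}\label{eq:ach}
F-C_0\ge-\frac\kappa2\int\Big[4\theta\varphi'^2+\Big(\frac16-b\Big)\frac{\varphi^2}\theta\Big]d\theta-K\int\Big[\varphi'^2+\frac{\varphi^2}{\theta^2}\Big]d\theta .
\end{equation}
\end{lemma}
\begin{proof}
Let $p(y)=\int\varphi^2P_\theta(y)\,d\theta$ and $d_y=p(y+1)-p(y)$. Integration by parts gives $d_y=2\int\varphi\varphi'P_\theta(y+1)\,d\theta$. By Cauchy--Schwarz and $P_\theta(y+1)=\theta P_\theta(y)/(y+1)$,
\[
\frac{d_y^2}{p(y+1)}\le4\int\varphi'^2P_\theta(y+1)\,d\theta,\qquad
\frac{(y+1)d_y^2}{p(y)}\le4\int\theta\varphi'^2P_\theta(y+1)\,d\theta .
\]
We have $0\le r-1-\log r\le(r-1)^2/r$. Convexity of the reciprocal also gives
\[
r\log r-r+1=(r-1)^2\int_0^1\frac{1-u}{1-u+ur}\,du\le(r-1)^2\Big(\frac13+\frac1{6r}\Big).
\]
Summing over $y$ yields $\cK_b(p)\le\int(2\theta+4b_+)\varphi'^2\,d\theta$. Apply this to the density of $\theta_t$, change variables, and use~\eqref{eq:energy} to get~\eqref{eq:ach0}. Then~\eqref{eq:ach} follows from Lemma~\ref{le:phi} and $e^t\theta_t=\theta+O(1)$.
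\end{proof}
In particular, suppose $\theta/L$ has a fixed law $P$ with density $\varphi^2$, where $\varphi\in C_c^\infty(0,\infty)$. As $L\to\infty$,
\begin{equation}\label{eq:scale}
F\ge C_0-\frac{\kappa}{2L}\int\Big[4x\varphi'^2+\Big(\frac16-b\Big)\frac{\varphi^2}x\Big]dx-O(L^{-2}).
\end{equation}
Hence $C_\infty\ge C_0$ for every $b$.

\subsection{Proof of Theorem~\ref{th:phase}}
\subsubsection{The case $b>\frac16$}
Write $b=\frac16+\omega^2$ and $W=2\pi/\omega+B$, with $B>0$ chosen below. Let $u=\log(\theta/M_0)$. Take $\varphi=\sin(\pi u/W)$ for $0\le u\le W$, and $\varphi=0$ elsewhere. Before normalization, the right side of~\eqref{eq:ach} is at least
\[
\frac{\kappa W}4\Big(\omega^2-\frac{4\pi^2}{W^2}\Big)-\frac{3\pi^2K}{W^2}\ge\frac{\pi^2(2\kappa B-3K)}{W^2}.
\]
Here we used $\varphi\le\pi u/W$, $\omega^2W^2-4\pi^2\ge4\pi\omega B$ and $\omega W\ge2\pi$. Since also $\varphi\le\pi(W-u)/W$, we have $\int\varphi^2d\theta\le2\pi^2M_0e^W/W^2$. Choose $B$ so that $2\kappa B-3K=2$, and normalize $\varphi$. We obtain
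\begin{equation}\label{eq:gap}
C_\infty-C_0\ge e^{-W}/M_0=c\,e^{-2\pi/\omega}>0,
\end{equation}
with $c$ uniform for bounded $b$.

\subsubsection{Cases in which $C_\infty=C_0$}
For $b\le0$, apply~\eqref{eq:conv} with $\delta^*$ and use Lemma~\ref{le:bs}. For $b=\frac16$ under~\eqref{eq:H}, we have $\theta_t\ge\eta\beta_B\ge1$; apply~\eqref{eq:conv} with $\delta^\circ$ and use~\eqref{eq:flat} and Lemma~\ref{le:phi}. In both cases,
\begin{equation}\label{eq:strict}
C_0-S\ge c\,\E(1+\theta)^{-2}.
\end{equation}

Now let $0<b\le\frac16$. For $x=\theta/\delta^*(Y)$, the mean of $x-1-\log x$ is at most $\E_\theta[(x-1)^2/x]\le K/\theta$ when $\theta\ge1$. It is at most $K+\log(1/\theta)$ when $\theta\le1$. By~\eqref{eq:loss} and Lemma~\ref{le:bs},
\[
R_b(\theta;\delta^*)\le\tfrac12-\frac{1}{200(1+\theta)}+Kb\log(1+1/\theta).
\]
We have $\max\{\eta\theta,\,b(1-e^{-t})\}\le\theta_t\le\theta+1$. Hence~\eqref{eq:conv} gives
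\[
C_0-S\ge\big(c-Kb\log(1/b)\big)\,\E(1+\theta)^{-1},
\]
with $c,K$ independent of $b$. Thus $C_\infty=C_0$ for all small $b>0$ too.

\subsubsection{The threshold}
For $b\ge0$ and a fixed bounded input, $F$ is continuous and nondecreasing in $b$. Therefore the set of $b$ with $C_\infty=C_0$ has the form $\{b\le b_c\}$. The previous two steps show that $0<b_c\le\frac16$, with $b_c=\frac16$ under~\eqref{eq:H}. For $b>b_c$, finiteness of $\cE^*$ is Theorem~\ref{th:sat}, whose proof uses only Lemma~\ref{le:split}.

\subsubsection{No saturation below the threshold}
By Jensen's inequality, \eqref{eq:strict} implies $C_S(\infty,\cE)<C_0$ for every finite $\cE$. The next lemma extends~\eqref{eq:strict} to the remaining range, and so completes the proof of Theorem~\ref{th:phase}.
\begin{lemma}\label{le:hardy}
If $0<b<b_c$, then $\E(1+\theta)^{-1}\le K(C_0-S)$ for every bounded input.
\end{lemma}
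\begin{proof}
The channel is degraded, so we may replace $S$ by $F$. Let $\Psi(\theta)=\int_0^T\Phi_b(\theta_t)\,dt$. This function is continuous on $[\beta_B,\infty)$, because $\theta_t\ge b(1-e^{-t})$ and $\Phi_b$ has only a logarithmic singularity at $0$. Since $b<\frac16$, there is an $M$ such that $\Psi(\theta)\ge c/(1+\theta)$ for $\theta\ge M$.

For a finite, compactly supported measure $\mu$ on $[\beta_B,\infty)$ with mass $|\mu|$, let $p_t^\mu(y)=\int P_{\theta_t}(y)\,d\mu$. By~\eqref{eq:energy} and homogeneity,
\begin{equation}\label{eq:def}
\cD(\mu):=|\mu|\big(C_0-F(\mu/|\mu|)\big)=\int\Psi\,d\mu+\int_0^T\cK_b(p_t^\mu)\,dt .
\end{equation}
Thus $c\int(1+\theta)^{-1}d\mu\le\cD(\mu)+K\mu([0,M])$. It suffices to prove $\mu([0,M])\le K\cD(\mu)$.

Suppose this fails. Since $\cD\ge0$, there are $\mu_n$ with $\mu_n([0,M])=1$ and $\cD(\mu_n)\to0$. The integrals $\int(1+\theta)^{-1}d\mu_n$ are then bounded. Along a subsequence, $\mu_n$ converges vaguely to a measure $\mu$ with $\mu([0,M])\ge1$, and integrals of continuous, exponentially decaying functions converge.

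Let $Z'$ be $Z$ plus independent Poisson noise of mean $a=(1-\eta)(b_c-b)$. This is the eavesdropper with parameter $b_c$, so $I(\theta;Y)-I(\theta;Z')\le C_0$. It follows that $C_0-F\ge I(\theta;Z|Z')$. Given $\theta$ and $Z'=1$, the variable $Z$ is Bernoulli with parameter $g(\theta)=\theta_T/(\theta_T+a)$. Keep only the event $Z'=1$ and use Pinsker's inequality. For some $g_n\in[0,1]$ this gives
\[
\cD(\mu_n)\ge2\int(g(\theta)-g_n)^2P_{\theta_T+a}(1)\,d\mu_n .
\]
Hence $g$ is constant $\mu$-almost everywhere. As $g$ is strictly increasing, $\mu$ is a point mass. A constant input has $F=0$, so $\cD(\mu)=C_0|\mu|>0$.

On the other hand, the negative part of $\Psi$ is continuous with compact support, and the terms of $\cK_b$ are nonnegative. Fatou's lemma in~\eqref{eq:def} gives $\cD(\mu)\le\liminf\cD(\mu_n)=0$. This is a contradiction.
\end{proof}

\begin{remark*}
Condition~\eqref{eq:H} cannot simply be dropped. Take $\lambda_B=0$, fix $b>0$, and let $\theta$ be uniform on $\{0,1\}$. In $\rho_t=\E f(\theta_t)-\E f(m(Y_t))$, the first term tends to $+\infty$ as $t\downarrow0$, while the second stays bounded. So $F>T/2$ for small $T$. Thus, for $\lambda_B=0$, the threshold $b_c$ tends to $0$ as $\alpha_E/\alpha_B\to1$.
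\end{remark*}

\subsection{Proof of Theorem~\ref{th:sat}}\label{sec:sat}
For finite $\cA$, the supremum $C_S(\cA,\infty)$ is attained. Indeed, $U$ can be taken constant, and then $S=F(\E\,P_{X|V})-\E\,F(P_{X|V})$. The functional $F$ is continuous on the compact set of laws on $[0,\cA]$. Hence $S$ is continuous in the law of the random measure $P_{X|V}$, which also ranges over a compact set.

Apply~\eqref{eq:tilt} to a maximizer. The input conditioned on $Q=0$ is feasible, so $S_0\le S$. Consequently,
\[
M\,\E[1-e^{-\theta/M}]\,\big(C_S(\cA,\infty)-C_0\big)\le K .
\]
Let $M\to\infty$. For large $\cA$, the maximizer satisfies $\E\theta\le K/(C_S(\cA,\infty)-C_0)$. Suppose that $\alpha_B\Delta\cE>K/(C_\infty-C_0)$. Then for all large $\cA$ the maximizer has $\E X\le\cE$, and so $C_S(\infty,\cE)\ge C_S(\cA,\infty)\to C_\infty$. This proves the bound.

If $\alpha_B\le\alpha_E$, then $C_0=0$. Either $C_\infty>0$ and the bound applies, or $C_\infty=0$ and $\cE^*=0$. \hfill$\square$

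\subsection{Proof of Proposition~\ref{pr:fisher}}
Let $\beta_t=b+e^{-t}(\beta_B-b)$. Both $\theta_t$ and $m(Y_t)$ are at least $\beta_t$, and on that range $\ell_b\le(1+b/\beta_t)\ell_0$. By optimality of the conditional mean and Lemma~\ref{le:bs},
\[
\rho_t=\E\,\ell_b(\theta_t,m(Y_t))\le(1+b/\beta_t)\,\E R_0(\theta_t;\delta^*)\le\tfrac12(1+b/\beta_t).
\]
Since $b/\beta_t=1+\frac d{dt}\log\beta_t$, the integral over $[0,T]$ is $T+\frac12\log(\beta_E/\beta_B)$. This is the stated bound.

For the limit, let $\theta/\Delta$ have a fixed density $\varphi^2$ with $\varphi\in C_c^\infty(\lambda_B,\lambda_B+\epsilon)$. Both $b$ and $\theta_t$ are proportional to $\Delta$. In~\eqref{eq:ach0}, the derivative term is $O(1/\Delta)$, and $\Phi_b(\theta_t)=-b/(2\theta_t)+O(1/\Delta)$. So $F\ge\frac12\E\int_0^T(1+b/\theta_t)\,dt-O(1/\Delta)$. Let $\Delta\to\infty$ and then $\epsilon\to0$. \hfill$\square$

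\subsection{Proof of Theorem~\ref{th:crit}}
The lower bound on $C_\infty-C_0$ is~\eqref{eq:gap}. With Theorem~\ref{th:sat}, it gives the upper bound on $\cE^*$. We prove the other two bounds.

Under~\eqref{eq:H} and for small $\omega$, we have $1\le\theta_t\le\theta$. Write $n=Y+1$. Then $\E_\theta n^{-1}=(1-e^{-\theta})/\theta$ and $\E_\theta n^{-2}\le2/\theta^2$. Since $\Phi_b\ge\Phi_{1/6}-\omega^2h'$, Lemma~\ref{le:phi} provides $c_1\in(0,1]$ such that, for all small $\omega$ and all $\theta\ge1$,
\[
\Phi_b(\theta)\ge\E_\theta\Big[\frac{c_1}{n^2}-\frac{\omega^2}{2n}\Big].
\]
Put $a=c_1/5$ and assume $\omega\le a$. Let $(\tau_n)$ be any sequence with $\tau_0=0$ and $|\tau_n|\le a$. In the $y$th term of $\cK_0\le\cK_b$, use $r\log r-r+1\ge ru-e^u+1$ with $u=\tau_{y+1}/(y+1)$. With $n=Y_t+1$, this gives
\[
\cK_b(p_t)\ge\E\big[\tau_{n-1}-n(e^{\tau_n/n}-1)\big].
\]
Now apply~\eqref{eq:energy} and the bound $e^u\le1+u+u^2/2+|u|^3$ for $|u|\le1$:
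\begin{equation}\label{eq:Bn}
\rho_t-\tfrac12\le\E B_n,\qquad B_n=\tau_n-\tau_{n-1}+\frac{\tau_n^2+\omega^2}{2n}+\frac{a^3-c_1}{n^2}.
\end{equation}

The function
\[
\tau(x)=\omega\tan\Big(\arctan\frac a\omega-\frac\omega2\log x\Big)
\]
solves $2x\tau'=-(\tau^2+\omega^2)$ with $\tau(1)=a$. It decreases to $-a$ at the point $x_1$ given by
\[
\log x_1=\frac4\omega\arctan\frac a\omega\ge\frac{2\pi}\omega-\frac4a .
\]
On $[1,x_1]$ we have $|\tau''(x)|\le2a^2/x^2$. Let $N=\lfloor x_1\rfloor\ge ce^{2\pi/\omega}$, and take $\tau_n=\tau(\min(n,N))$ for $n\ge1$. There are three ranges.
\begin{itemize}
\item For $n=1$, $B_1\le3a-c_1\le0$.
\item For $2\le n\le N$, Taylor's theorem gives $\tau_n-\tau_{n-1}\le\tau'(n)+4a^2/n^2$. Hence $B_n\le(4a^2+a^3-c_1)/n^2\le0$.
\item For $n>N$, $B_n\le a^2/n\le1/N$.
\end{itemize}
Thus $\rho_t-\frac12\le\Pr[Y_t\ge N]/N$. Integrating and using Markov's inequality,
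\[
F-C_0\le T\min\Big\{\frac1N,\frac{\E\theta}{N^2}\Big\}.
\]
The first term gives $C_\infty-C_0\le Ke^{-2\pi/\omega}$. The second, with~\eqref{eq:gap}, gives $\beta_B+\alpha_B\Delta\cE^*\ge cN^2e^{-2\pi/\omega}\ge ce^{2\pi/\omega}$. For small $\omega$ this is the lower bound on $\cE^*$. \hfill$\square$

\subsection{Proof of Theorem~\ref{th:second}}
Put $L=\alpha_B\Delta s$. Then $\theta/L=X/s+o(1)$ and $\kappa/L=(1/\alpha_E-1/\alpha_B)/(\Delta s)$.

\subsubsection{Achievability}
The infimum $\Lambda_\nu$ is unchanged if we restrict to densities $\varphi^2$ with $\varphi\in C_c^\infty(0,\bar A)$. To see this, contract $\tilde\varphi$ slightly towards the origin, cut it off near $0$ and $\infty$, mollify it radially, and renormalize. The cutoff near $0$ has vanishing cost. For $\nu>0$ this is because $\tilde\varphi/|z|\in L^2$. For $\nu=0$ it is because a point of the plane has zero $H^1$ capacity. Now~\eqref{eq:scale} gives $\limsup L(C_0-C_S)\le\kappa\Lambda_\nu/2$.

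\subsubsection{Converse}
Consider feasible bounded inputs along a sequence $L\to\infty$, with $\limsup L(C_0-S)\le\Gamma<\infty$. The laws of $\theta/L$ are tight, and their limit points satisfy the constraints $(\bar A,\bar E)$. We may assume that they converge to a law $P$. We show that
\begin{equation}\label{eq:liminf}
\kappa\,\cI_\nu(P)\le2\Gamma .
\end{equation}
This proves both the expansion and the claim about limit laws.

For $b\le0$ take $(\delta,\sigma)=(\delta^*,-\frac13)$. For $b>0$ take $(\delta,\sigma)=(\delta^\circ,0)$. In both cases $\delta(y)=y+1+\sigma$ for $y\ge2$. Define $\Psi(\theta)=\int_0^T[\frac12-R_b(\theta_t;\delta)]\,dt$. Lemmas~\ref{le:phi} and~\ref{le:bs} give
\begin{equation}\label{eq:tail}
\liminf_{\theta\to\infty}\theta\Psi(\theta)\ge\kappa(\nu^2-\sigma^2)/2 .
\end{equation}
We perturb $\delta$ on the scale $L$.
\begin{lemma}\label{le:pert}
Fix $v\in C_c^\infty([0,\infty))$, and put $\delta_L(y)=\delta(y)\exp(v(y/L)/L)$. Uniformly in $\theta$ and $L\ge1$,
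\[
L\big[R_b(\theta;\delta_L)-R_b(\theta;\delta)\big]=G_v(\theta/L)+O\big((1+\theta)^{-1/2}+L^{-1/2}\big),
\]
where $G_v(x)=(1+\sigma)v(x)+xv'(x)+xv(x)^2/2$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:pert}.
\end{proof}
Use the estimator $\delta_{Le^{-t}}$ at time $t$ in~\eqref{eq:conv}. Since $\theta_t/(Le^{-t})=\theta/L+O(1/L)$ and $1+\theta_t\ge c(1+\theta)$,
\begin{equation}\label{eq:pre}
L(C_0-S)\ge L\,\E\Psi(\theta)-\kappa\,\E G_v(\theta/L)-O\big(\E(1+\theta)^{-1/2}+L^{-1/2}\big).
\end{equation}

\emph{Step 1.} Write $\Psi_-$ for the negative part of $\Psi$. Assume for now that
\begin{equation}\label{eq:star}
\theta\to\infty\ \text{in probability},\qquad L\,\E\Psi_-(\theta)\to0 .
\end{equation}
This holds if $b\le0$, and if $b=\frac16$ under~\eqref{eq:H}. In those cases $\Psi\ge c(1+\theta)^{-2}$ and $\E\Psi(\theta)\le C_0-S\to0$.

By~\eqref{eq:tail}, \eqref{eq:pre} and Fatou's lemma,
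\begin{equation}\label{eq:dual}
\frac{2\Gamma}\kappa\ge\int\Big[\frac{\nu^2-\sigma^2}x-2G_v(x)\Big]dP(x).
\end{equation}
We claim that~\eqref{eq:dual} also holds with $\sigma$ replaced by $0$. Suppose $\sigma=-\frac13$. Then $\nu^2\ge\frac16>\sigma^2$, so $v=0$ shows that $\int dP/x<\infty$. With $\tau=\sigma+xv$, the integrand equals $(\nu^2-\tau^2-2x\tau')/x$. Let $\chi\in C_c^\infty(\mathbb R)$ equal $1$ near $0$, and put $\chi_k(x)=\chi(k^{-1}\log x)$. Replacing $v$ by $v-\sigma\chi_k/x$ turns $\tau$ into $\sigma(1-\chi_k)+xv$. Dominated convergence as $k\to\infty$ proves the claim. Hence, in all cases,
\[
\frac{2\Gamma}\kappa\ge\nu^2\int\frac{dP}x+\sup_v\int(-2v-2xv'-xv^2)\,dP .
\]
For the planar vector field $\xi(z)=v(|z|^2)z$, the last integral is $\int(-\operatorname{div}\xi-|\xi|^2)\,d\tilde P$. This expression is concave in $\xi$. Averaging over the orthogonal group shows that fields of this form give the supremum over all smooth, compactly supported fields. By the standard variational formula for Fisher information, that supremum is $\int|\nabla\tilde\varphi|^2$ if $\tilde P$ has a density $\tilde\varphi^2$ with $\tilde\varphi\in H^1$, and is infinite otherwise. This proves~\eqref{eq:liminf} under~\eqref{eq:star}.

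\emph{Step 2.} It remains to treat $0<b<b_c$. Lemma~\ref{le:hardy} gives $\E(1+\theta)^{-1}=O(1/L)$. Fix $\epsilon>0$, and let the log-odds of $Q=1$ given $\theta$ be $\epsilon\log((1+\theta)/\sqrt L)$.

The divergence between Bernoulli laws with log-odds $u$ and $u'$ is at most $(u-u')^2/8$. Also, $\log^2(x/x')\le(x-x')^2/(xx')$. Compare the law of $Q$ with the one obtained by putting $\hat\theta$ in place of $1+\theta$. By~\eqref{eq:est} with $a=1$, and then Lemma~\ref{le:hardy},
\[
I(Q;\theta|Y)+I(Q;\theta|Z)\le K\epsilon^2\,\E(1+\theta)^{-1}\le K\epsilon^2(C_0-S).
\]
Since $S_0\le C_0$, \eqref{eq:split} gives $w(C_0-S_1)\le(1+K\epsilon^2)(C_0-S)$.

By Markov's inequality, $\Pr[1+\theta\le L^{3/4}]=O(L^{-1/4})$. Hence $w\to1$, and the inputs conditioned on $Q=1$ have the same limit law $P$. For every fixed $M$,
\[
\Pr[\theta\le M,\,Q=1]=O(L^{-1-\epsilon/2}).
\]
As $\Psi_-$ is bounded with compact support, the conditioned inputs satisfy~\eqref{eq:star}. Step 1 gives $\kappa\cI_\nu(P)\le2(1+K\epsilon^2)\Gamma$. Letting $\epsilon\to0$ proves~\eqref{eq:liminf}.

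\subsubsection{The two special cases}
The functional $\cI_\nu$ is the quadratic form of $-\nabla^2+\nu^2/|z|^2$ on radial functions. On the unit disc with Dirichlet boundary condition, the simple ground state of this operator is $J_\nu(j_\nu|z|)$, with eigenvalue $j_\nu^2$. This gives part 1).

On the plane, add the potential $(1+\nu)^2|z|^2$. The simple ground state is then $|z|^\nu e^{-(1+\nu)|z|^2/2}$, with eigenvalue $2(1+\nu)^2$. So $\cI_\nu(P)\ge(1+\nu)^2$ whenever $P$ has mean at most $1$. Equality holds exactly for the density proportional to $x^\nu e^{-(1+\nu)x}$, whose mean is $1$. This gives part 2). \hfill$\square$

\subsection{Proof of Theorem~\ref{th:region}}
We use two consequences of~\cite{LM}. First, $C_B(s)=\frac12\log s+O(1)$. Second, every input satisfies $I(\theta;Y)\le\frac12\log(1+\E\theta)+K$.

For achievability, the input in~\eqref{eq:scale}, with a feasible $P$ and $L=\alpha_B\Delta s$, has $F\ge C_0-o(1)$. Its output probabilities are $O(1/L)$, so $H(Y)\ge\log L-O(1)$. Hence $I(\theta;Y)\ge\frac12\log s-O(1)$. Mix this input, with weight slightly above $\zeta$, with a fixed bounded input whose $F$ is close to $C_\infty$. Both $I(\theta;Y)$ and $F$ are concave in the input law, because the channel is degraded. This gives the lower bound.

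For the converse, use~\eqref{eq:tilt} with $M=\log s$:
\[
F\le(1-w)C_\infty+wC_0+o(1).
\]
We have $\E[\theta;Q=0]\le M$ and $\E[\theta;Q=1]=O(s)$. Apply the bound on $I(\theta;Y)$ conditionally on $Q$. Since $u\log(1+x/u)\le u\log(1+x)+1$ for $0<u\le1$,
\[
I(\theta;Y)\le\log2+I(\theta;Y|Q)\le\tfrac12\log(1+M)+\tfrac w2\log s+O(1).
\]
The rate requirement therefore forces $w\ge\zeta-o(1)$. As $C_\infty\ge C_0$, the upper bound follows. \hfill$\square$

\section{Numerical Examples}\label{sec:num}
We evaluate the formulas for two channels studied in~\cite{SR}. Both have $\alpha_B=2$, $\alpha_E=1$, $\lambda_B=1$ and $\Delta=0.5$.

For $\lambda_E=0.5$ we have $b=0$ and $\nu=1/\sqrt6$. The limit is $\frac12\log2\approx0.347$ nats per pulse, which is half of~\eqref{eq:SR}. Under an average constraint, the distance to the limit is asymptotic to $(1+\nu)^2/(2\cE)\approx0.992/\cE$.

For $\lambda_E=2$ we have $b=1.5$, so the secrecy capacity saturates. Its limit is larger than $\frac12\log2$ and at most $\frac12\log8\approx1.04$. The bound~\eqref{eq:SR} gives about $5.94$.

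\section{Conclusions}\label{sec:conc}
When the legitimate receiver has the larger gain, a threshold $b_c\le\frac16$ decides whether more average power keeps improving secrecy. Below it, the secrecy capacity approaches $\frac12\log(\alpha_B/\alpha_E)$ at an explicit rate. Above it, a larger value is reached at finite average intensity. Under~\eqref{eq:H}, the threshold is exactly $\frac16$ and the transition has infinite order.

When~\eqref{eq:H} fails, we have not determined $b_c$, nor whether saturation occurs at $b=b_c$ itself. The exact value of $C_\infty$ in the saturating phase also remains open.

\appendices
\section{Proof of Lemma~\ref{le:phi}}\label{app:phi}
We have $h''(\theta)=\E_\theta\log\frac{Y+2}{Y+1}-\frac1\theta$ and $\log\frac{y+2}{y+1}=\int_0^1\frac{u(1-u)^y}{-\log(1-u)}\,du$. Use $\E_\theta(1-u)^Y=e^{-\theta u}$, and integrate from $\theta$ to $\infty$, where $h'$ vanishes. This gives
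\[
h'(\theta)=\int_0^\infty e^{-\theta u}k(u)\,du,\qquad
k(u)=\begin{cases}\dfrac1u+\dfrac1{\log(1-u)},&0<u<1,\\[2mm]1/u,&u\ge1 .\end{cases}
\]
The function $k$ is continuous. From $u/(-\log(1-u))=\int_0^1(1-u)^x\,dx$, we find that $k(u)=\sum_{n\ge0}k_nu^n$ on $(0,1)$, with
\[
k_n=\frac1{(n+1)!}\int_0^1x\prod_{i=1}^n(i-x)\,dx .
\]
Thus $k_0=\frac12$, $k_1=\frac1{12}$, $k_2=\frac1{24}$, and $k_{n+1}\ge\frac n{n+2}k_n$. Watson's lemma gives the expansion of $h'$.

Integration by parts gives
\[
\Phi_{1/6}(\theta)=\tfrac16e^{-\theta}+\int_0^\infty e^{-\theta u}q(u)\,du,\qquad q=k'-k/6 .
\]
The Taylor coefficients of $q$ are $(n+1)k_{n+1}-k_n/6$. They equal $0$ for $n=0$ and $\frac5{72}$ for $n=1$, and they are positive for all $n\ge1$. Hence $\theta^2\Phi_{1/6}(\theta)\to\frac5{72}$. Moreover, $q>0$ on $(0,1)$ and $q<0$ on $(1,\infty)$. Therefore
\[
e^\theta\Phi_{1/6}(\theta)=\tfrac16+\int_0^\infty e^{\theta(1-u)}q(u)\,du
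\]
is increasing in $\theta$. Finally, $h'(1)\ge e^{-1}(\log2+\frac12\log3+\frac16\log4)>0.54$. So $\Phi_{1/6}(1)>0.45+0.06-0.5>0$. The continuous function $\theta^2\Phi_{1/6}(\theta)$ is thus positive on $[1,\infty)$ and has a positive limit. \hfill$\square$

\section{Proof of Lemma~\ref{le:bs}}\label{app:bs}
Let $\psi$ be the digamma function and $E_1(\theta)=\int_\theta^\infty e^{-u}u^{-1}du$. Then $\E_\theta\psi(Y+1)=\log\theta+E_1(\theta)$, because both sides have derivative $(1-e^{-\theta})/\theta$ and the same limit at $0$. By~\eqref{eq:loss},
\[
R_0(\theta;\delta^*)-\tfrac12=\E_\theta\,a_Y-\theta E_1(\theta),
\]
where $a_0=\delta^*(0)-\frac12=-0.01$ and, for $y\ge1$,
\[
a_y=y\big[\psi(y)-\log\delta^*(y-1)\big]+\delta^*(y)-y-\tfrac12 .
\]
With Euler's constant $\gamma$,
\[
a_1=\tfrac12-\gamma-\log0.49<0.637,\qquad a_2=2(1-\gamma-\log2)+\tfrac16<-0.37 .
\]
For $y\ge3$, we use
\[
\psi(y)<\log y-\frac1{2y}-\frac1{12y^2}+\frac1{120y^4},\qquad
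-y\log\Big(1-\frac1{3y}\Big)\le\frac13+\frac1{18y}+\frac1{72y^2}.
\]
These give $a_y\le-\frac1{36y}+\frac1{72y^2}+\frac1{120y^3}\le-\frac1{45y}$. The corresponding expansions show that $ya_y\to-\frac1{36}$.

By Jensen's inequality, $e^\theta E_1(\theta)=\int_0^\infty\frac{e^{-u}}{\theta+u}\,du\ge\frac1{1+\theta}\ge0.64-0.16\,\theta$. Therefore
\[
\theta E_1(\theta)\ge0.64\,P_\theta(1)-0.32\,P_\theta(2).
\]
After replacing $a_1$ by $a_1-0.64$ and $a_2$ by $a_2+0.32$, the $y$th coefficient is at most $-\frac1{200(y+1)}$ for every $y\ge0$. Since $\E_\theta\frac1{Y+1}\ge\frac1{1+\theta}$, the first claim follows for $b=0$. It extends to $b<0$ because then $\ell_b\le\ell_0$.

For the second claim, $\theta[\frac12-R_0(\theta;\delta^*)]\to\frac1{36}$. For $b<0$,
\[
\ell_0(\theta,m)-\ell_b(\theta,m)=\int_m^\theta(\theta-u)\frac{\min(u,|b|)}{u^2}\,du\ge0 .
\]
Take $m=\delta^*(Y)$. By the central limit theorem, $\theta$ times this difference converges in law to $|b|/2$ times a squared standard Gaussian. By Fatou's lemma, the lower limit in the lemma is at least $\frac1{36}+\frac{|b|}2=\frac12(\nu^2-\frac19)$. \hfill$\square$

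\section{Proof of Lemma~\ref{le:pert}}\label{app:pert}
Put $\varepsilon(y)=v(y/L)/L$. It is $O(1/L)$, and it vanishes unless $y=O(L)$. For $m=\delta e^u$ we have $\partial_u\ell_b(\theta,m)=(m-\theta)(1+b/m)_+$. This differs from $m-\theta$ by at most $|b|\,|1-\theta/m|$.

We have $\E_\theta(\delta(Y)-\theta)^2\le K(1+\theta)$ and $\E_\theta\,\delta(Y)^{-2}\le K(1+\theta)^{-2}$. By Cauchy--Schwarz, $\E_\theta|1-\theta/\delta(Y)|\le K(1+\theta)^{-1/2}$. Integrating over $u$ from $0$ to $\varepsilon(Y)$ therefore gives
\[
R_b(\theta;\delta_L)-R_b(\theta;\delta)=\E_\theta\big[\delta(e^\varepsilon-1)-\theta\varepsilon\big]+O\big(L^{-1}(1+\theta)^{-1/2}+L^{-2}\big).
\]
The expression in brackets equals $(Y-\theta)\varepsilon+(\delta-Y)\varepsilon+Y\varepsilon^2/2+O(L^{-2})$. For the first term,
\[
\E_\theta[(Y-\theta)\varepsilon(Y)]=\E_\theta\big[Y(\varepsilon(Y)-\varepsilon(Y-1))\big]=\frac1L\,\E_\theta\Big[\frac YLv'\Big(\frac YL\Big)\Big]+O(L^{-2}).
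\]
In the second term, $\delta(Y)-Y=1+\sigma$ unless $Y\le1$, an event of probability $O((1+\theta)^{-1/2})$. Hence $L$ times the risk difference is $\E_\theta G_v(Y/L)$, up to the stated error.

Finally, $G_v(x)$ is a Lipschitz function of $\sqrt x$, and $\E_\theta|\sqrt Y-\sqrt\theta|\le1$. So $\E_\theta G_v(Y/L)=G_v(\theta/L)+O(L^{-1/2})$. \hfill$\square$

\begin{thebibliography}{99}
\bibitem{Shamai} S.~Shamai, ``Capacity of a pulse amplitude modulated direct detection photon channel,'' \emph{IEE Proc. I}, vol.~137, no.~6, pp.~424--430, 1990.
\bibitem{LM} A.~Lapidoth and S.~M. Moser, ``On the capacity of the discrete-time Poisson channel,'' \emph{IEEE Trans. Inf. Theory}, vol.~55, no.~1, pp.~303--322, 2009.
\bibitem{Wyner} A.~D. Wyner, ``The wire-tap channel,'' \emph{Bell Syst. Tech. J.}, vol.~54, no.~8, pp.~1355--1387, 1975.
\bibitem{CK} I.~Csisz\'ar and J.~K\"orner, ``Broadcast channels with confidential messages,'' \emph{IEEE Trans. Inf. Theory}, vol.~24, no.~3, pp.~339--348, 1978.
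\bibitem{LW} A.~Laourine and A.~B. Wagner, ``The degraded Poisson wiretap channel,'' \emph{IEEE Trans. Inf. Theory}, vol.~58, no.~12, pp.~7073--7085, 2012.
\bibitem{SW} N.~V. Shende and A.~B. Wagner, ``The stochastic-calculus approach to multi-receiver Poisson channels,'' arXiv:1708.04258, 2017.
\bibitem{Recent} ``Capacity, optimal inputs, and support transitions for the peak-constrained discrete-time Poisson channel,'' arXiv:2612.15358, 2026.
\bibitem{SR} M.~Soltani and Z.~Rezki, ``The degraded discrete-time Poisson wiretap channel,'' arXiv:2101.03650, 2021.
\bibitem{Li} X.~Li, ``Nearly minimax empirical Bayesian prediction of independent Poisson observables,'' arXiv:2310.02004, 2023.
\bibitem{BS} D.~Braess and T.~Sauer, ``Bernstein polynomials and learning theory,'' \emph{J. Approx. Theory}, vol.~128, no.~2, pp.~187--206, 2004.
\bibitem{Aslan} M.~Aslan, ``Asymptotically minimax Bayes predictive densities,'' \emph{Ann. Statist.}, vol.~34, no.~6, pp.~2921--2938, 2006.
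\bibitem{Bickel} P.~J. Bickel, ``Minimax estimation of the mean of a normal distribution when the parameter space is restricted,'' \emph{Ann. Statist.}, vol.~9, no.~6, pp.~1301--1309, 1981.
\bibitem{JM} I.~M. Johnstone and K.~B. MacGibbon, ``Minimax estimation of a constrained Poisson vector,'' \emph{Ann. Statist.}, vol.~20, no.~2, pp.~807--831, 1992.
\bibitem{GSV} D.~Guo, S.~Shamai, and S.~Verd\'u, ``Mutual information and conditional mean estimation in Poisson channels,'' \emph{IEEE Trans. Inf. Theory}, vol.~54, no.~5, pp.~1837--1849, 2008.
\bibitem{Brown} L.~D. Brown, ``Admissible estimators, recurrent diffusions, and insoluble boundary value problems,'' \emph{Ann. Math. Statist.}, vol.~42, no.~3, pp.~855--903, 1971.
\bibitem{CFKS} H.~L. Cycon, R.~G. Froese, W.~Kirsch, and B.~Simon, \emph{Schr\"odinger Operators}. Springer, 1987.
\bibitem{KLSS} D.~B. Kaplan, J.-W. Lee, D.~T. Son, and M.~A. Stephanov, ``Conformality lost,'' \emph{Phys. Rev. D}, vol.~80, 125005, 2009.
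\bibitem{Cost} S.~Sreekumar, A.~Bunin, Z.~Goldfeld, H.~H. Permuter, and S.~Shamai, ``The secrecy capacity of cost-constrained wiretap channels,'' arXiv:2004.04330, 2020.
\end{thebibliography}
\end{document}
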